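# Mean-Field Control on Sparse Graphs: The Exact Value of GNN Depth at Large Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) have been proposed as policies for mean-field control (MFC) on sparse graphs. We determine how much they gain over classical MFC, at every depth, when the degree is large. We consider finite-state, finite-horizon problems whose agents interact smoothly through neighborhood averages, on graphs such as Erdős–Rényi and random regular graphs of mean degree $d$. As $N\to\infty$ and then $d\to\infty$, the best value of a shared policy with $k$ communication rounds per time step is $V+\Gamma_k/\sqrt d+o(1/\sqrt d)$, uniformly in $k$. Here $V$ is the classical value, and $\Gamma_k$ is the value of a single-agent problem with no graph. In that problem, the agent may observe Gaussian signals with at most as much covariance as the already decided part of its own trajectory. No convexity or weak coupling is assumed. Sum-aggregation GNNs with a fixed message dimension come arbitrarily close to $\Gamma_k$, and $\Gamma_\infty-\Gamma_k=O(\log k/k)$. Using the recently proved full support of the Parisi measure, we show that this rate is sharp up to the logarithm, already at horizon two.

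## 1 Introduction

Classical MFC replaces a large population by one representative agent. On a sparse graph this reduction discards information, because agents can coordinate with their actual neighbors. Schmidt & Cui (2026) therefore take the law of decorated neighborhoods as the state and parameterize policies by GNNs. They argue that the horizon determines the radius a policy needs, and their experiments improve on the degree-based policies of Fabian et al. (2025).

That framework does not say what the optimal value is. How much is gained over classical MFC? What is one more layer worth? Does a small architecture lose anything against arbitrary functions of the neighborhood? A direct computation is out of reach, since a $k$-hop neighborhood contains about $d^k$ agents.

We answer these questions to leading order for large $d$. A representative agent reappears, subject to one new constraint. An agent can usefully tell its neighbors only what it has already decided about its own trajectory. These reports add up to a Gaussian signal, and all agents follow the same rule. Hence *an agent can listen to no more covariance than it has committed*. Committing early informs the neighbors but leaves less freedom to react to them. We prove that this is the only constraint, at every depth.

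### 1.1 Related Work

**Mean fields on graphs.** Lacker et al. (2023) prove local weak convergence of interacting processes on sparse graphs. Jackson & Lacker (2025) bound the loss of distributed controls under convexity. Jiang et al. (2026) prove convergence of values under local-global convergence when each agent sees only private information. These works do not compute the value of communication.

**Local algorithms and spin glasses.** Sending martingale increments as messages, and optimizing them by stochastic control, is due to Montanari (2019) and El Alaoui et al. (2021). El Alaoui et al. (2023) and A. Chen et al. (2023) carried the method to sparse graphs. Huang & Sellke (2025) proved matching bounds for Lipschitz algorithms on spin glasses through an overlap gap property. Control descriptions of algorithms for perceptron-type problems appear in Montanari & Zhou (2024) and in work announced by Huang, Sellke and Sun. All of these concern static optimization with an unrestricted number of iterations. Our algorithm builds on their idea. We treat each fixed depth, noisy multi-stage dynamics and general vector interactions, and our converse is a direct argument on the tree.

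**Fixed depth.** Exact optimality at each iteration is known in statistical estimation (Celentano et al., 2020). For Max-Cut and its multi-color version, specific shallow algorithms have been analyzed (Hirvonen et al., 2017; Hastings, 2019; Apte et al., 2026). Barak & Marwaha (2022) bound the one-round Max-Cut constant by $1/\sqrt2$, for classical and quantum algorithms. We obtain the exact classical constant, $0.336\ldots$, and a variational formula at every depth.

### 1.2 Core Contributions

In the setting of Section 2, we prove: (i) an exact formula for the $d^{-1/2}$ term of the optimal value at every depth; (ii) optimality to this order of an explicit GNN architecture; (iii) a truncation bound $O(\log k/k)$ for that term, at any interaction strength; and (iv) a horizon-two problem whose truncation error is of order exactly $1/k$.

## 2 Background and Preliminaries

### 2.1 Classical MFC and Its Marginal Values

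Fix finite sets $\mathcal X,\mathcal U$, a horizon $T$, an initial law $\mu_0$ and features $\varphi:\mathcal X\to\mathbb R^p$. Write $z=(x,u)$. The reward $r(z,m)$ and the transition kernel $P(y\mid z,m)$ depend on an average $m$ of features. Indicator features give the full empirical distribution.

**Assumption 1.** The functions $r$ and $P$ extend to $C^2$ functions of $m$ on a neighborhood of the convex hull of $\varphi(\mathcal X)$.

A classical policy $\pi=(\pi_t(u\mid x))_{t<T}$ generates
$$\rho_t=\mu_t\otimes\pi_t,\qquad \bar m_t=\mu_t\varphi,\qquad \mu_{t+1}=\sum_z\rho_t(z)P(\cdot\mid z,\bar m_t).$$
It earns $J(\pi)=\sum_{t,z}\rho_t(z)r(z,\bar m_t)$. Let $V=\max_\pi J(\pi)$, and call the maximizers *optimal*.

The adjoint recursion of $\pi$ starts from $\lambda_T=0$:
$$
\begin{aligned}
H_t(z,m)&=r(z,m)+\sum_yP(y\mid z,m)\lambda_{t+1}(y),\\
b_t(z)&=\nabla_mH_t(z,\bar m_t),\qquad \bar b_t=\rho_tb_t,\\
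\lambda_t(x)&=\sum_u\pi_t(u\mid x)H_t((x,u),\bar m_t)+\bar b_t\cdot\varphi(x).
\end{aligned}
$$
Thus $b_t(z)$ is the marginal value of the neighborhood average to an agent at $z$. With $q=2pT$, we attach to each trajectory
$$f=\big(b_t(z_t),\varphi(x_t)\big)_{t<T}\in\mathbb R^q,\qquad f^\sharp=\big(\varphi(x_t),b_t(z_t)\big)_{t<T},\qquad \ell=\sum_t\bar b_t\cdot\varphi(x_t).$$
Let $B>0$ bound $|f|$ over all trajectories and all optimal $\pi$.

### 2.2 Sparse Random Graphs of Large Degree

Let $D$ be a random degree with mean $d$. Its size-biased version $D^*$ has law $\mathbb P(D^*=s)=s\,\mathbb P(D=s)/d$. In the unimodular Galton–Watson tree, the root $o$ has degree $D$ and the other vertices have independent degrees distributed as $D^*$.

**Assumption 2.** For each $d$, the graphs $G_N$ converge locally weakly to this tree. As $d\to\infty$, the variables $\chi_d=(D-d)/\sqrt d$ have bounded fourth moments and converge in law to some $\chi$.

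Random regular graphs have $\chi=0$. The Erdős–Rényi graphs $G(N,d/N)$ have $\chi\sim\mathcal N(0,1)$.

## 3 The Depth-Constrained Control Framework

### 3.1 The Finite $N$-Agent System

Let $m^i_t$ be the average of $\varphi(x^j_t)$ over the neighbors $j$ of $i$, or $\varphi(x_t^i)$ if $i$ is isolated. Let the $\xi_t^i$ be independent uniform variables. The state $x^i_0\sim\mu_0$ is sampled from $\xi_0^i$, and
$$x^i_{t+1}=F(z^i_t,m^i_t,\xi^i_{t+1}),$$
where $F$ samples from $P$ by inverting its distribution function. The objective is $\mathbb E\,\frac1N\sum_{t<T}\sum_i r(z^i_t,m^i_t)$.

**Definition 1 ($k$-Round Policy).** Divide time into *ticks* $0,\dots,L$, where $L=T(k+1)-1$. Each agent starts out knowing its degree and a private uniform seed. Step $t$ consists of:

- an *observation tick* $t(k+1)$, at which agent $i$ learns $x_t^i$ and $\xi_t^i$;
- $k$ *rounds*, in each of which it learns everything its neighbors knew at the previous tick.

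At the last tick of the step, the agent chooses $u_t^i$ by a measurable rule shared by all agents.

This class contains all functions of the decorated $k$-hop neighborhood, and all recurrent GNNs with $k$ layers per step and random node features. For $k=0$ it contains the policies that use only the agent's own state and degree. For $k\ge1$, seeing $\xi_t^i$ is merely a convenience, because the agent could resample it given its observed transition.

An agent's expected reward is a bounded function of a ball whose radius does not depend on the rule. The law of this ball converges in total variation. Hence the optimal value converges, as $N\to\infty$, to
$$V_{d,k}=\sup J_d,\qquad J_d=\mathbb E\sum_{t<T}r(z^o_t,m^o_t),$$
where the supremum is over $k$-round policies on the tree. Put $V_{d,\infty}=\sup_kV_{d,k}$.

### 3.2 The Limiting Single-Agent Problem

**Definition 2 (Scheme).** A *$k$-round scheme* for $\pi$ with *slack* $\eta\ge0$ consists of a filtration $(\mathcal H_n)_{0\le n\le L}$, a copy of $\chi$, a trajectory $(z_t)$ and signals $Y_n\in\mathbb R^q$ with the following properties.

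- **(S1)** The variables $\chi$ and $x_0\sim\mu_0$ are independent and $\mathcal H_0$-measurable. For $t\ge1$, the state $x_t$ is $\mathcal H_{t(k+1)}$-measurable, with law $P(\cdot\mid z_{t-1},\bar m_{t-1})$ given $\mathcal H_{t(k+1)-1}$.
- **(S2)** The action $u_t$ is $\mathcal H_{t(k+1)+k}$-measurable, and $z_t$ has law $\rho_t$.
- **(S3)** At a round $n$, the signal $Y_n$ is centered Gaussian, $\mathcal H_n$-measurable and independent of $\mathcal H_{n-1}$. At observation ticks, $Y_n=0$.
- **(S4)** With $Z_n=\sum_{i\le n}Y_i$ and $M_n=\mathbb E[f\mid\mathcal H_n]$, every round $n$ satisfies the *commitment constraint*
$$\operatorname{Cov}(Z_n)\preceq\operatorname{Cov}(M_{n-1})+\eta I.$$

The *gain* of the scheme is $\mathbb E[f^\sharp\cdot Z_L+\chi\ell]$.

Let $\Gamma_k$ be the supremum of the gain over all optimal $\pi$ and all $k$-round schemes with slack zero. Let $\Gamma_\infty=\sup_k\Gamma_k$.

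The term $f^\sharp\cdot Z_L$ has two halves. One rewards reacting to the neighbors' states, and the other rewards moving to states that the neighbors value. The term $\chi\ell$ rewards placing well-connected agents in socially useful states.

### 3.3 Approximation Guarantee

**Theorem 1 (Value of Depth).** *Under Assumptions 1 and 2,*
$$\lim_{d\to\infty}\ \sup_{k\in\{0,1,\dots,\infty\}}\Big|\sqrt d\,(V_{d,k}-V)-\Gamma_k\Big|=0.$$

The upper bound covers arbitrary measurable rules, with messages of any size and a depth that may grow arbitrarily fast with $d$. The proof is in Appendix C.

The gain is tied to randomization in the classical solution.

**Proposition 1.** *(a) If every optimal $\pi$ is deterministic at the states it visits, then $\Gamma_k=0$ for all $k$.*

*(b) Suppose an optimal $\pi$ uses two actions $u,u'$ at a state $x$ with $\mu_t(x)>0$. Let $v$ be the change in the conditional mean of $f$ when $u$ is played there instead of $u'$. If $v^\sharp\cdot v\ne0$, then $\Gamma_1>0$.*

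*Proof.* (a) Each $u_t$ is a function of $x_t$. By (S1) and (S3), the trajectory is then independent of the centered vector $(\chi,Z_L)$.

(b) Follow $\pi$ with one change. At the observation tick of step $t$, draw a fair sign $\sigma$. In the next round take $Y=\kappa\sqrt{\mu_t(x)}\,gv$, where $g$ is standard normal and $\kappa>0$ is small. If $x_t=x$, move probability $\kappa\big(\sigma+\operatorname{sign}(g\,v^\sharp\cdot v)\big)$ from $u'$ to $u$.

The law of the trajectory is unchanged. The sign $\sigma$ contributes $\kappa^2\mu_t(x)vv^\top$ to $\operatorname{Cov}(M)$, so (S4) holds. The gain is $\kappa^2\mu_t(x)^{3/2}\,\mathbb E|g|\,|v^\sharp\cdot v|>0$. ∎

## 4 GNN Policies on Sparse Graphs

### 4.1 An Optimal Architecture

Fix a scheme with slack $\eta>0$. By the randomization lemma (Kallenberg, 1997), applied tick by tick, we may realize its trajectory and the $M_n$ as bounded causal functions of $(\omega,Y)$. Here $Y=(Y_n)$, and $\omega$ is independent of $Y$. It consists of $\chi$, the $\xi_t$ and finitely many further uniform variables. States are generated by $x_t=F(z_{t-1},\bar m_{t-1},\xi_t)$, and $M_L=f$.

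For a tick $n$, let $n'$ be the last round up to $n$ minus one, and let $n'=-1$ if there has been no round. At tick $n$ an agent thus holds its neighbors' knowledge as of tick $n'$. Put $M_{-1}=\mathbb Ef$. For each round $n$, define
$$\Delta_n=M_{n-1}-M_{(n-1)'},\qquad\Sigma_n=\operatorname{Cov}(Y_n),\qquad C_n=2\eta I+\operatorname{Cov}(M_{n-1})-\operatorname{Cov}(Z_{n-1}).$$
The increment $\Delta_n$ is what the agent has decided since its previous message. By (S4), $C_n\succeq\Sigma_n+\eta I$.

**Algorithm 1 (Commit-and-Listen GNN).** Agent $v$ runs one copy of the scheme for itself, and one copy $v\to w$ for each neighbor $w$. Its copies share the independent private variables $\omega$, $S_{\rm in}\sim\mathcal N(0,2\eta I)$ and $\zeta_n\sim\mathcal N(0,\Sigma_n-\Sigma_nC_n^{-1}\Sigma_n)$. It obtains $\chi$ from its degree by the quantile coupling of $D^*$ and $\chi$.

1. Each copy initializes a reservoir $S\leftarrow S_{\rm in}$.
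2. At an observation tick, each copy advances the scheme using the agent's own $\xi_t^v$.
3. In round $n$, the agent sends to $w$ the increment $\Delta_n$ of copy $v\to w$, minus its mean.
4. Each copy sums the received messages and divides by $\sqrt d$ to obtain $X_n$. Copy $v\to w$ omits the message from $w$. The copy then advances the scheme with
$$Y_n=\Sigma_nC_n^{-1}(S+X_n)+\zeta_n,\qquad S\leftarrow S+X_n-Y_n.\tag{1}$$
5. At the end of step $t$, the agent's own copy proposes an action $\hat u_t$. Given its true state $x_t$, the agent converts $\hat u_t$ into $u_t\sim\pi_t(\cdot\mid x_t)$ by a maximal coupling.

The means in step 3 and the couplings in step 5 are computed on the limiting tree.

**Theorem 2 (GNN Optimality).** *Under Assumptions 1 and 2, take a $k$-round scheme with slack $\eta>0$ for an optimal $\pi$. Then Algorithm 1 is a $k$-round policy with*
$$\liminf_{d\to\infty}\sqrt d\,(J_d-V)\ \ge\ \text{gain}-B\sqrt{2q\eta}.$$

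A scheme with slack zero has every positive slack. Sum aggregation of $2pT$-dimensional messages on directed edges therefore comes arbitrarily close to $\Gamma_k$.

### 4.2 Approximation by Truncated Policies

**Theorem 3 (Truncation Error).** *Under Assumptions 1 and 2, for every $\varepsilon>0$,*
$$\Gamma_\infty-\Gamma_k\le2\varepsilon B^2\qquad\text{whenever}\qquad k\ \ge\ 1+2pT\,\frac{\log(1+\varepsilon^{-2})}{\log(1+\varepsilon)}.\tag{2}$$
*In particular, $\Gamma_\infty-\Gamma_k=O(\log k/k)$.*

## 5 A Worked Example: Two-Route Congestion

Let $\mathcal X=\mathcal U=\{\pm1\}$, $\varphi(x)=x$, $T=2$, $x_0=1$, $x_1=u_0$ and $r=-xm$. Each agent picks a route and pays for sharing it with its neighbors. On a regular graph this is Max-Cut.

Define
$$a_k=\sup\mathbb E[uW_k],\qquad a_\infty=\sup_ka_k.\tag{3}$$
The supremum is over filtrations $(\mathcal H_n)_{0\le n\le k}$, fair $\mathcal H_k$-measurable signs $u$, and adapted processes $W$ with $W_0=0$. Each increment $W_n-W_{n-1}$ must be centered Gaussian and independent of $\mathcal H_{n-1}$, and we require $\operatorname{Var}W_n\le\operatorname{Var}\mathbb E[u\mid\mathcal H_{n-1}]$.

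Let $\mathsf P_*\approx0.7632$ be the Parisi constant. Let $\mathsf n$ be the standard normal density, and put $\mathsf m(\theta)=\int_{-\theta}^\theta\mathsf n$.

**Theorem 4.** *In this problem $\Gamma_k=2a_k$. In particular, the best $k$-round algorithm cuts an expected fraction $\frac12+(a_k+o(1))/\sqrt d$ of the edges of a $d$-regular graph of large girth. Moreover:*

1. *$a_1=\max_{\theta\ge0}2\,\mathsf n(\theta)\mathsf m(\theta)=0.336\ldots$*
2. *There is $c>0$ such that $\left(\frac k{k+1}\right)^{3/2}a_\infty\le a_k\le\mathsf P_*-c/k$ for all $k\ge1$.*
3. *$a_\infty=\mathsf P_*$, and hence $\Gamma_\infty-\Gamma_k=\Theta(1/k)$.*

The inequality $a_\infty\ge\mathsf P_*$ comes from El Alaoui et al. (2023), whose hypothesis was proved in the preprint of H.-B. Chen (2026). Only item 3 uses these two results. By Dembo et al. (2017), $\mathsf P_*$ is also the constant of the true maximum cut of a random regular graph.

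Schmidt & Cui (2026) derive their $(T-t)$-hop locality principle by tracking information under one-hop policies. Theorem 4 shows that the principle does not extend to optimization over all radii with random node features. Here $T=2$ and the transitions ignore the neighbors. Yet for every $k\ge 1$ and all large $d$, a deeper policy beats every $k$-round policy by at least $c/(k\sqrt d)$.

## 6 Conclusion and Discussion

At large degree, optimization over all policies of a given depth reduces, to order $d^{-1/2}$, to one agent and one matrix inequality per round. The reduction identifies an optimal architecture, and it determines the worst-case cost of limited depth up to a logarithm.

We give no rate for the $o(1)$ term in Theorem 1. The results do not cover small degrees, heavy-tailed degrees, or controllers that observe the whole network. We also do not know whether the logarithm in Theorem 3 is needed for vector interactions.

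## A Edge Correlations and Linearization

In this appendix, constants do not depend on $d$, $k$ or the policy.

Let $\mathbb P^*$ have density $D/d$ with respect to $\mathbb P$. The two measures differ by $O(d^{-1/2})$ in total variation. Under $\mathbb P^*$, pick a uniform neighbor $j$ of $o$. Deleting the edge $oj$ leaves two independent, identically distributed trees, marked by seeds and noise. In particular, $o$ and $j$ are exchangeable.

Norms and inner products refer to $L^2(\mathbb P^*)$. We write $\mathsf c(h,g)=\mathbb E^*[h\cdot g]-\mathbb E^*h\cdot\mathbb E^*g$. A *local function* $h$ is a measurable function of a marked ball of finite radius, and $h_v$ is its value at $v$. States and actions are local functions.

### A.1 A Decomposition Along an Edge

Let $k\ge1$, so that $L$ is a round. Let $\mathcal F_n$ be the knowledge of $o$ at tick $n$. It is generated by degrees, seeds and noise variables, since the agent can compute its states from these.

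Let $\mathcal A_n$ be what $o$ knows at tick $n$ about its own side of the edge. Let $\mathcal B_n=\mathcal B_n^j$ be the same for $j$, and take $\mathcal A_{-1},\mathcal B_{-1}$ trivial. The two filtrations are independent. At tick $n$, agent $o$ knows $\mathcal A_n\vee\mathcal B_{n'}$ and agent $j$ knows $\mathcal A_{n'}\vee\mathcal B_n$.

By independence, $L^2(\mathcal A_L\vee\mathcal B_L)$ is the orthogonal sum of the *cells*
$$\big(L^2(\mathcal A_a)\ominus L^2(\mathcal A_{a-1})\big)\otimes\big(L^2(\mathcal B_b)\ominus L^2(\mathcal B_{b-1})\big),\qquad -1\le a,b\le L,$$
where index $-2$ gives the zero space. For a round $n$, put
$$\Pi_n=\mathbb E^*[\,\cdot\mid\mathcal A_{n-1}\vee\mathcal B_{n-1}]-\mathbb E^*[\,\cdot\mid\mathcal A_{n-1}\vee\mathcal B_{(n-1)'}].$$
This projects onto the cells with $a\le n-1$ and $(n-1)'<b\le n-1$. As $n$ ranges over the rounds, these intervals for $b$ partition $\{0,\dots,L-1\}$.

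Let $\Pi=\sum_n\Pi_n$, and let $\Pi'$ be its mirror image with $o$ and $j$ exchanged. Every cell with $a,b\le L-1$, other than the constants, is covered by $\Pi$ if $b\ge a$ and by $\Pi'$ if $a\ge b$.

Suppose $h,g$ are known to an agent at tick $L$. Then $h_o$ has no component with $b=L$, and $g_j$ has none with $a=L$. Inclusion–exclusion gives
$$\mathsf c(h_o,g_j)=\langle\Pi h_o,g_j\rangle+\langle h_o,\Pi'g_j\rangle-\langle\Pi h_o,\Pi'g_j\rangle.\tag{4}$$

**Lemma 1.** *Let $h,g$ be local functions bounded by one. Then:*

*(a) $\|\Pi h_o\|\le Cd^{-1/2}(\|h\|+1/d)$.*

*(b) $|\mathsf c(h_o,g_j)|\le Cd^{-1/2}(\|h\|+1/d)$.*

*(c) The average of $g$ over the neighbors of $o$ is within $Cd^{-1/2}$ of $\mathbb E^*g$, both in $L^2(\mathbb P^*)$ and in $L^2(\mathbb P)$.*

On regular trees, (b) and (c) are forms of the known spectral bound for factors of iid (Backhausz et al., 2015).

*Proof.* For a round $n$, the field $\mathcal F_n$ is generated by $\mathcal F_{n-1}$ and the $\mathcal B^i_{n-1}$ with $i\sim o$. The latter are conditionally independent given $\mathcal F_{n-1}$. Hence the $D$ variables
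$$\mathbb E^*[h_o\mid\mathcal F_{n-1}\vee\mathcal B^i_{n-1}]-\mathbb E^*[h_o\mid\mathcal F_{n-1}]$$
are conditionally orthogonal projections of $\mathbb E^*[h_o\mid\mathcal F_n]-\mathbb E^*[h_o\mid\mathcal F_{n-1}]$. The variable $\Pi_nh_o$ is a uniformly chosen one of them.

Apply Bessel's inequality and sum over $n$. Since $D$ is $\mathcal F_0$-measurable,
$$\|\Pi h_o\|^2\le\mathbb E^*[h_o^2/D]\le\tfrac2d\|h\|^2+\tfrac1d\mathbb P(D<d/2).$$
Assumption 2 gives $\mathbb P(D<d/2)\le C/d^2$, which proves (a).

For (b), take $k$ so large that $h,g$ are known at tick $L$. Then use (4), (a) and the mirror image of (a).

For (c), let $h$ be the neighbor average minus $\mathbb E^*g$. By (b),
$$\|h\|^2=\mathsf c(h_o,g_j)\le Cd^{-1/2}(\|h\|+1/d),$$
so $\|h\|^2\le C/d$. Finally, $\mathbb Eh^2\le2\|h\|^2+4\mathbb P(D<d/2)$. ∎

For any $k$-round policy and any $\pi$, equation (4), Lemma 1(a) and exchangeability give
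$$\tfrac12\,\mathsf c(f^\sharp_o,f_j)=\langle f_o^\sharp,\Pi f_j\rangle+O(1/d).\tag{5}$$

### A.2 Linearization

**Lemma 2.** *Take a $k$-round policy with $k\ge0$. Let $\nu_t$ be the law of $x_t^o$, and let $\pi$ be any classical policy such that $z_t^o$ has law $\nu_t\otimes\pi_t$. Then $\mathbb E|m_t^o-\bar m_t|^2=O(1/d)$, $|\nu_t-\mu_t|=O(d^{-1/2})$, and*
$$J_d=J(\pi)+\frac{\mathcal G_d}{\sqrt d}+O(1/d),\qquad\text{where}\quad\mathcal G_d=\frac{\sqrt d}2\,\mathsf c(f^\sharp_o,f_j)+\mathbb E^*[\chi_d\ell]=O(1).$$

*Proof.* We drop the superscript $o$. The definition of $\mathbb P^*$ gives
$$\mathbb E^*\varphi(x_t)-\nu_t\varphi=d^{-1/2}\,\mathbb E[\chi_d\varphi(x_t)].\tag{6}$$
With Lemma 1(c), this yields $\mathbb E|m_t-\nu_t\varphi|^2=O(1/d)$. The first two claims follow by induction from $\nu_{t+1}=\mathbb EP(\cdot\mid z_t,m_t)$.

Put $e_t=\mathbb E[b_t(z_t)\cdot(m_t-\nu_t\varphi)]$. Taylor's formula and the definition of $\lambda_t$ give
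$$
\begin{aligned}
\mathbb Er(z_t,m_t)+\nu_{t+1}\lambda_{t+1}&=\mathbb EH_t(z_t,m_t)\\
&=(\nu_t\lambda_t-\bar b_t\cdot\nu_t\varphi)+e_t+\bar b_t\cdot(\nu_t\varphi-\bar m_t)+O(1/d)\\
&=\nu_t\lambda_t-\bar b_t\cdot\bar m_t+e_t+O(1/d).
\end{aligned}
$$
The classical system satisfies the same identity with $\mu_t$ in place of $\nu_t$, with $e_t=0$, and with no error. Summing both over $t$ gives $J_d=J(\pi)+\sum_te_t+O(1/d)$.

By (6),
$$e_t=\mathbb E\big[b_t(z_t)\cdot(m_t-\mathbb E^*\varphi(x_t))\big]+d^{-1/2}\,\bar b_t\cdot\mathbb E[\chi_d\varphi(x_t)]+O(1/d).$$
Replacing $\mathbb E$ by $\mathbb E^*$ in either term costs $O(1/d)$, by Cauchy–Schwarz. The first term then equals $\mathsf c(b_t(z^o_t),\varphi(x_t^j))$. By exchangeability, these terms sum to $\frac12\mathsf c(f_o^\sharp,f_j)$. Lemma 1(b) bounds $\mathcal G_d$. ∎

## B Proof of Theorem 2

The scheme is fixed, and constants may now depend on it. Assume first that $k\ge1$. Define the unsent increment $\Delta_{L+1}=M_L-M_{L-1}$, and let $X_{L+1}$ be the corresponding normalized sum. In the scheme, the $\Delta_n$ are uncorrelated and add up to $f-\mathbb Ef$.

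**Step 1: Gaussian inputs.** Feed (1) with independent $X_n\sim\mathcal N(0,\operatorname{Cov}\Delta_n)$. We claim that in round $n$ the vector $S+X_n$ has law $\mathcal N(0,C_n)$ and is independent of the earlier signals.

This holds in the first round. If it holds in round $n$, then
$$\operatorname{Cov}(Y_n)=\operatorname{Cov}(Y_n,S+X_n)=\Sigma_n.$$
So $Y_n$, the new reservoir and the earlier signals are independent, and the reservoir has covariance $C_n-\Sigma_n$. Adding the next input proves the claim for the next round.

Thus $(\omega,Y)$ has the law prescribed by the scheme, and the final reservoir $S_{\rm out}$ is independent of it. Since $\sum_{n\le L}X_n=Z_L+S_{\rm out}-S_{\rm in}$ and $X_{L+1}$ is independent of $f$,
$$\mathbb E\Big[f^\sharp\cdot\sum_{n\le L+1}X_n\Big]=\mathbb E[f^\sharp\cdot(Z_L-S_{\rm in})]\ \ge\ \mathbb E[f^\sharp\cdot Z_L]-B\sqrt{2q\eta}.\tag{7}$$

**Step 2: Convergence on the tree.** Work under $\mathbb P^*$, where $\omega$ has exactly the prescribed law at every vertex. We show by induction over rounds that, in every copy, $(\omega,Y_{\le n})$ converges in total variation to its law in Step 1.

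Given an agent's degree, its incoming message sequences are iid, bounded, and independent of its private variables. The messages up to round $n$ are functions of the senders' $(\omega,Y_{\le n-1})$. By induction, their joint covariance converges to that of the scheme's increments. Along any degrees with $D/d\to1$, the central limit theorem shows that $X_{\le n}$ converges in law to the inputs of Step 1. The same applies to $n=L+1$.

Because $C_n\succeq\Sigma_n+\eta I$, the noise $\zeta_n$ is nondegenerate on the range of $\Sigma_n$. So $Y_{\le n}$ is a fixed linear image of $X_{\le n}$ plus an independent Gaussian vector. Both lie in the product of these ranges, where that Gaussian has a bounded continuous density. The conditional density of $Y_{\le n}$ given $(D,\omega)$ therefore converges pointwise whenever $D/d\to1$. Scheffé's lemma completes the induction.

Under convergence in total variation, a bounded measurable function of $(\omega,Y)$ can be replaced by a bounded Lipschitz one at arbitrarily small limiting $L^2$ cost. Write $\hat f_v$ and $\hat f_{v\to w}$ for the values of $f$ in the copies. We obtain two facts.

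- The pair $(\hat f_o,X)$ converges in law to the pair $(f,X)$ of Step 1.
- We have $\|\hat f_j-\hat f_{j\to o}\|\to0$, because the inputs of these two copies differ by $O(d^{-1/2})$.

**Step 3: The edge correlation.** The derivation of (5) applies to $\hat f$. By Lemma 1(a) and Step 2,
$$\tfrac{\sqrt d}2\,\mathsf c(\hat f_o^\sharp,\hat f_j)=\sqrt d\,\langle\Pi\hat f_o^\sharp,\hat f_{j\to o}\rangle+o(1).$$
The variable $\hat f_{j\to o}$ is $\mathcal B_L$-measurable, so it lives in the cells with $a=-1$. The right side therefore equals
$$\sqrt d\,\mathsf c(\hat f^\sharp_o,\hat f_{j\to o})+o(1)=\mathbb E^*\Big[\frac dD\,\hat f_o^\sharp\cdot\sum_{n\le L+1}X_n\Big]+o(1).$$
The integrand is bounded in $L^2$, since $\mathbb E^*[d/D]\le1$. By Step 2, the expectation converges to the left side of (7).

The quantile coupling gives $\chi_d-\chi\to0$ in $L^1$. Hence $\mathbb E^*[\chi_d\hat\ell\,]\to\mathbb E[\chi\ell]$. For $k=0$ only this last statement is needed, since $\hat f_o$ and $\hat f_j$ are then independent.

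**Step 4: The true trajectory.** We show by induction that $z_t$ equals the simulated $\hat z_t$ with probability tending to one. The initial states agree.

Suppose the trajectories agree before time $t$ with probability tending to one. By Lemma 1(c), $m_{t-1}\to\bar m_{t-1}$ in probability. The states $x_t$ and $\hat x_t$ use the same $\xi_t$, so they also agree with probability tending to one. The law of $(x_t,\hat u_t)$ then tends to $\rho_t$. The maximal coupling thus changes the action with vanishing probability.

By Lemma 1(b), the true and simulated trajectories give the same $\mathcal G_d$ up to $o(1)$. The true policy has conditional action laws exactly $\pi_t$, and $J(\pi)=V$. Lemma 2 and (7) finish the proof. ∎

## C Proof of Theorems 1 and 3

### C.1 Extracting a Gaussian Signal

Take policies with $k_d\ge1$ rounds along a sequence $d\to\infty$. Let $\pi^d$ be their conditional action laws, and pass to a subsequence with $\pi^d\to\pi$. If $\pi$ is not optimal, then $\sqrt d(J_d-V)\to-\infty$ by Lemma 2. We may therefore assume that it is optimal.

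From now on define $f$ and $\ell$ using $\pi$. By Lemma 1(b) and continuity of the adjoint recursion, this changes $\mathcal G_d$ by $o(1)$. Since $J(\pi^d)\le V$, we have $\sqrt d(J_d-V)\le\mathcal G_d+o(1)$.

Let $M^v_n$ be the conditional expectation of $f_v$ given the knowledge of $v$ at tick $n$, with $M^v_{-1}=\mathbb E^*f$. Let $Q(n)$ be its covariance matrix. For a round $n$ and $i\sim o$, put
$$\delta^i_n=\mathbb E^*[f_i\mid\mathcal F_{n-1}\vee\mathcal B^i_{n-1}]-\mathbb E^*[f_i\mid\mathcal F_{n-1}],\qquad Z_n=\frac1{\sqrt D}\sum_{\text{rounds }s\le n}\ \sum_{i\sim o}\delta^i_s.$$
Then $\delta_n^j=\Pi_nf_j$. Order the pairs $(n,i)$ lexicographically and reveal the $\mathcal B^i_{n-1}$ one at a time. By conditional independence, the $\delta^i_n$ are martingale differences. In particular, $\|Z_L\|=\|\Pi f_j\|\le B$.

We have $\sqrt d\langle f_o^\sharp,\Pi f_j\rangle=\mathbb E^*[\sqrt{d/D}\,f_o^\sharp\cdot Z_L]$ and $\|\sqrt{d/D}-1\|=O(d^{-1/2})$. Equation (5) now gives
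$$\sqrt d\,(J_d-V)\le\mathbb E^*[f_o^\sharp\cdot Z_L+\chi_d\ell]+o(1).\tag{8}$$

**Lemma 3.** *Let $0\le n_0\le n_1$ be ticks, possibly depending on $d$, such that $Q(n_1')-Q(n_0')\to\Sigma$. Then $Z_{n_1}-Z_{n_0}$ converges in law to $\mathcal N(0,\Sigma)$. This remains true conditionally on any events in $\mathcal F_{n_0}$ whose probabilities are bounded away from zero.*

*Proof.* We first compare $\delta^j_n$ with $\Delta_n^j=M^j_{n-1}-M^j_{(n-1)'}$. Write $\Delta_n^j=\tilde\Pi_nf_j$, where the $\tilde\Pi_n$ are mutually orthogonal projections onto unions of cells.

A cell with $a\le L-1$ that is not covered by $\Pi'$ satisfies $a\le b'$. Such a cell belongs to $\Pi_n$ exactly when $(n-1)'<b\le n-1$, and the same is true of $\tilde\Pi_n$. Hence $\delta_n^j-\Delta_n^j=(\Pi_n-\tilde\Pi_n)\Pi'f_j$, and
$$\sum_n\|\delta^j_n-\Delta_n^j\|^2\le4\|\Pi'f_j\|^2\le C/d.\tag{9}$$
This bound does not depend on the number of rounds.

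Below, sums over $n$ run over the rounds in $(n_0,n_1]$. The local function $R_i=\sum_n\Delta^i_n(\Delta^i_n)^\top$ has mean $Q(n_1')-Q(n_0')$. By (9) and Cauchy–Schwarz,
$$\frac1D\sum_{n,i}\delta_n^i(\delta_n^i)^\top-\frac1D\sum_iR_i\longrightarrow0\quad\text{in }L^1.$$
Since $|M_n^i|\le B$, Burkholder's inequality bounds the second moment of $R_i$ uniformly. Truncating $R_i$ and applying Lemma 1(c) gives $\frac1D\sum_iR_i\to\Sigma$ in $L^1$.

We use the following case of the theorem of McLeish (1974). Suppose martingale differences are bounded by constants tending to zero, and their sum of squares tends in probability to a constant $\sigma^2$. Then their sum tends in law to $\mathcal N(0,\sigma^2)$.

Apply this to $D^{-1/2}\theta\cdot\delta_n^i$ for each $\theta\in\mathbb R^q$, on the $\mathcal F_0$-event $d/2\le D\le2d$. Conditioning on an event of the stated kind preserves all the hypotheses. ∎

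### C.2 Passing to a Scheme

Fix $k\ge1$. In each step, *record* the observation tick and $k$ rounds in nondecreasing order, ending with the last round of the step. Repetitions are allowed. This gives deterministic ticks $n_0\le n_1\le\cdots$, whose number $T(k+1)$ does not depend on $d$.

At tick $n_i$, record $\chi_d$, $M^o_{n_i}$, $Z_{n_i}$, and the states and actions of the root that Definition 2 requires at index $i$. These vectors are tight. Pass to a subsequence along which they converge jointly in law and all $Q(n_i')$ converge. Let $(\mathcal H_i)$ be the natural filtration of the limit, and write $M_i,Z_i$ for the limiting variables.

- Boundedness gives $M_i=\mathbb E[f\mid\mathcal H_i]$ and $\operatorname{Cov}(M_i)=\lim Q(n_i)$.
- Properties (S1) and (S2) hold, because $m_t\to\bar m_t$ in probability and the law of $z_t$ tends to $\rho_t$.
- Lemma 3, applied to continuity sets of the earlier records, gives (S3) and $\operatorname{Cov}(Z_i)=\lim Q(n_i')$.
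- By $L^2$-boundedness, the right side of (8) converges to the gain of the limit.

Only (S4) remains. At a recorded round, $n_i'=n_i-1$.

**Fixed depth.** If $k_d=k$, record every tick. Then (S4) holds with equality and slack zero. Hence $\limsup\sqrt d(V_{d,k}-V)\le\Gamma_k$.

For $k=0$, run the agent's rule a second time with $\bar m_t$ in place of $m_t$. The two trajectories agree with probability tending to one, and the second depends only on the agent's own degree, seed and noise. By Lemma 1(b), the covariance term of $\mathcal G_d$ vanishes in the limit. Any limit law of $\chi_d$ and the trajectory is a $0$-round scheme, so the same bound holds.

Theorem 2 with $\eta\downarrow0$ gives the reverse inequality. Thus
$$\sqrt d\,(V_{d,k}-V)\to\Gamma_k\qquad\text{for every finite }k.\tag{10}$$

**Arbitrary depth.** Choose policies, with any $k_d$, that realize $\limsup\sqrt d(V_{d,\infty}-V)$. Let $k$ and $\varepsilon$ satisfy the condition in (2). Put
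$$\eta=\varepsilon^2B^2/q,\qquad\tilde Q(n)=Q(n)+\eta I.$$
Within each step, let $n_i$ be the first round after $n_{i-1}$ at which $\det\tilde Q$ exceeds $(1+\varepsilon)\det\tilde Q(n_{i-1})$. If there is none, take the last round of the step.

Since $\operatorname{tr}Q\le B^2$, the AM–GM inequality gives
$$\eta^q\le\det\tilde Q\le\eta^q(1+\varepsilon^{-2})^q.$$
By the condition on $k$, the end of each step is therefore reached within $k$ recorded rounds.

Suppose $n_i>n_{i-1}$ is a recorded round. The eigenvalues of $\tilde Q(n_{i-1})^{-1}\tilde Q(n_i-1)$ are at least one, because $Q$ is nondecreasing. Their product is at most $1+\varepsilon$. Hence
$$\tilde Q(n_i-1)\preceq(1+\varepsilon)\tilde Q(n_{i-1}).$$
This also holds trivially when $n_i=n_{i-1}$. In the limit,
$$\operatorname{Cov}(Z_i)\preceq(1+\varepsilon)\operatorname{Cov}(M_{i-1})+\varepsilon\eta I.$$

Divide all signals by $\sqrt{1+\varepsilon}$. This gives a $k$-round scheme with slack $\eta$, and lowers the gain by at most $\varepsilon B^2/2$. By Theorem 2 and (10), the gain of the new scheme is at most $\Gamma_k+\sqrt2\,\varepsilon B^2$. Therefore
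$$\Gamma_\infty\le\liminf\sqrt d\,(V_{d,\infty}-V)\le\limsup\sqrt d\,(V_{d,\infty}-V)\le\Gamma_k+2\varepsilon B^2,$$
where the first inequality follows from (10).

This proves Theorem 3. Letting $\varepsilon\downarrow0$ proves (10) for $k=\infty$. Finally, $V_{d,k}$ is nondecreasing in $k$ and $\Gamma_k\uparrow\Gamma_\infty$, so the convergence is uniform in $k$. This proves Theorem 1. ∎

## D Proof of Theorem 4

**Reduction.** Here $J(\pi)=-1-(\mathbb Eu_0)^2$, so $\pi$ is optimal exactly when $u=u_0$ is a fair sign. We have $b_t(z)=-x$, and $\ell$ is constant.

Up to constant vectors, $f=ue$ and $f^\sharp=-ue$, where $|e|^2=2$. Condition (S4) forces $Z_n=-W_ne$ with $W$ as in (3). The signals of the second step are independent of $u$. So the gain is $2\,\mathbb E[uW_k]$, and $\Gamma_k=2a_k$. The cut fraction is $(1-\mathbb E[u^ou^j])/2$, so the statement about cuts follows from Theorem 1.

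**One round.** Let $M=\mathbb E[u\mid\mathcal H_0]$ and $s=\operatorname{Var}W_1\le\mathbb EM^2$. Write $|M|=\mathsf m(\theta)$. Given $\mathcal H_0$, the best sign with mean $M$ is a threshold function of $W_1$, and it earns $2\sqrt s\,\mathsf n(\theta)$.

As a function of $\mathsf m(\theta)^2$, the quantity $\mathsf n(\theta)$ has derivative $-\theta/(4\mathsf m(\theta))$. This derivative decreases, because $\mathsf m$ is concave and $\mathsf m(0)=0$. By Jensen's inequality, a constant $|M|$ is optimal. Taking $s=M^2$ proves item 1. The optimizer is the large-degree form of the threshold rule of Hirvonen et al. (2017).

**Brownian embedding.** Take any admissible triple in (3) with $K$ rounds. Put $s_n=\operatorname{Var}W_n$ and $s_{K+1}=1$. Realize $W_n=\beta_{s_n}$ for a Brownian motion $\beta$. As in Section 4.1, realize $u$ causally from $W$ and an independent variable $\omega$.

Let $h_s=\mathbb E[u\mid\omega,\beta_{[0,s]}]$. The commitment constraint gives
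$$\mathbb Eh_s^2\ge s_n\ge s\quad\text{for }s\in[s_{n-1},s_n),\ 1\le n\le K+1,\qquad\mathbb E[u\beta_1]=\mathbb E[uW_K].\tag{11}$$

**Lower bound in item 2.** With probability $1/(k+1)$, replace $u$ by an independent fair sign. Reveal this choice, the sign and $\omega$ at time zero, and reveal $\beta_{[0,n/k]}$ at round $n$. By (11), the conditional mean of the new sign at tick $n-1$ has variance at least
$$\frac1{k+1}+\frac k{k+1}\cdot\frac{n-1}k=\frac n{k+1}.$$
So the signal $\sqrt{k/(k+1)}\,\beta_{n/k}$ is admissible for $k$ rounds. Its value is $(k/(k+1))^{3/2}\,\mathbb E[u\beta_1]$. Taking the supremum over $K$ and the triple gives the bound.

**Upper bound in item 2.** We use the Parisi formula in its control form (Auffinger & Chen, 2017; W.-K. Chen et al., 2018). There is a nonnegative, nondecreasing, integrable function $\gamma$ on $[0,1)$ such that
$$\mathsf P_*=\sup_h\mathbb E\left[\Big|\beta_1+\int_0^1\gamma(s)h_s\,ds\Big|-\frac12\int_0^1\gamma(s)(h_s^2+s)\,ds\right].$$
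The supremum is over progressively measurable $h$ with $|h|\le1$. The function $\gamma$ is not identically zero (Auffinger et al., 2020), so $\gamma\ge\gamma_0>0$ on some interval $[s_*,1)$.

Take $K=k$ and insert the martingale $h$ above, conditionally on $\omega$. Using $|y|\ge uy$ and $\mathbb E[uh_s]=\mathbb Eh_s^2$, we obtain
$$\mathsf P_*\ge\mathbb E[u\beta_1]+\frac12\int_0^1\gamma(s)\big(\mathbb Eh_s^2-s\big)\,ds.$$
The points $s_n$ cut $[s_*,1)$ into at most $k+1$ intervals $I$. By (11) and Cauchy–Schwarz, the last term is at least
$$\frac{\gamma_0}4\sum_I|I|^2\ \ge\ \frac{\gamma_0(1-s_*)^2}{4(k+1)}.$$
This proves item 2.

**Item 3.** El Alaoui et al. (2023, Theorem 1.7) prove the following, provided $\gamma$ is strictly increasing. For every $\varepsilon>0$ there is a $k$ such that, for all large $d$, some $k$-round algorithm on the $d$-regular tree has
$$-\mathbb E[u^ou^j]\ge\frac{2(\mathsf P_*-\varepsilon)\sqrt{d-1}}d.$$
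H.-B. Chen (2026, Theorem 1.3) proves that $\gamma$ is strictly increasing; see also OpenAI (2026). By Theorem 1, $a_\infty\ge\mathsf P_*$. Item 2 then gives $a_\infty=\mathsf P_*$ and
$$\frac ck\le\mathsf P_*-a_k\le\frac{3\mathsf P_*}{2(k+1)}.\qquad∎$$
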